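\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\sS}{\mathcal{S}}
\newcommand{\sA}{\mathcal{A}}
\newcommand{\sK}{\mathcal{K}}
\newcommand{\sE}{\mathcal{E}}
\newcommand{\sSa}{\mathcal{S}^{\rightarrow}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\reset}{\mathrm{RESET}}
\newcommand{\ucbexp}{\textnormal{\textsc{UcbExplore}}}
\newcommand{\mnm}{\textnormal{\textsc{MNM}}}
\newcommand{\alg}{\textnormal{\textsc{Rerun}}}

\title{Restarts suffice for autonomous exploration\\ in non-stationary CMPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gajane, Ortner, Auer and Szepesv\'ari (2019) state a bound, quadratic in the
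number of changes, on the exploration steps of their meta-algorithm \mnm\ in a
changing controlled Markov process (CMP). We show that the statement needs two
corrections: no learner has a bound independent of the time $T$ of the last
change, and \mnm\ also misses early changes. We then give a one-page proof of
the corrected theorem, for an algorithm that only restarts its subroutine. The
original bound holds with its original constants, apart from an additive
$(\log T)^7$ that can be dropped whenever $T\le 10^{55}$. The same proof makes
the dependence on the number of changes nearly linear.
\end{abstract}

\section{Introduction}

An agent that receives no rewards can still learn how to move about its
environment, an idea with a long history in the study of curiosity and
intrinsic motivation \citep{Schmidhuber1991,Singh2004}. \citet{LimAuer2012} made
the task precise. In an unknown controlled Markov process (CMP), the agent must
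find the states that are incrementally reachable in $L$ steps, and a good policy
for each. Their algorithm \ucbexp\ is designed for a fixed CMP.
\citet{Gajane2019} let the CMP change $F$ times and count the \emph{exploration
steps}, those at which the agent's answer is wrong for the current CMP. Their
meta-algorithm \mnm\ interleaves copies of \ucbexp\ to build an answer, and then
monitors it with three sliding-window tests. Their main result (Theorem~2 there)
says that with probability $1-\delta$ there are at most $B$ exploration steps
over all time, where $B$, given in \eqref{eq:B} below, is essentially quadratic
in $F$.

Our purpose is a simpler proof of this bound. We do not prove the statement
exactly as printed, because it is false, for two separate reasons. First, $B$
does not depend on when the changes occur, and no learner has a guarantee of
that kind (Proposition~\ref{prop:lower}). Second, \mnm\ exceeds $B$ even when
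the only change is too early for that obstruction to apply
(Proposition~\ref{prop:mnm}). We therefore replace the algorithm and prove the
bound $\max\{B,(\log T)^7\}$, where $T$ is the time of the last change
(Theorem~\ref{thm:main}). The subroutine, the constants, the confidence level
and the infinite horizon are as in the original. The learner is told nothing
about the changes, and they may be of any size and spacing.

The simplification is that changes need not be detected. An exploration step is
defined by what the agent knows, whatever it happens to be doing. So the agent
can solve the stationary problem again and again and always believe the latest
answer. It only has to abandon runs that take too long. The analysis is one
union bound followed by a count of runs.

We take the use of fresh copies of a stationary subroutine, with summable
failure probabilities, from \citet{Gajane2019}; we know of no other proof or
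correction of their theorem. Our time limits are a variant of the universal
restart schedule of \citet{Luby1993}. Copies of a base algorithm at all dyadic
scales are also used, together with tests, by \citet{WeiLuo2021} for dynamic
regret. Our lower bound adapts a standard change-of-measure argument from
sequential change detection \citep{Lai1998}; the closest version is
\citet[Theorem~3]{Huang2024}. The stationary problem has been studied further by
\citet{Tarbouriech2020}, \citet{Cai2022} and \citet{Chen2023}.

\section{Problem Setting}
\label{sec:setting}

The setting is that of \citet{Gajane2019}. There is a countable set $\sS$ of
states, a starting state $s_0$, and a set $\sA$ of $A<\infty$ actions. The
transition at step $t=1,2,\dots$ is drawn from an unknown kernel
$P_t(\cdot\mid s,a)$. We fix $L\ge1$, $\epsilon\in(0,1]$ and
$\delta\in(0,1)$.\footnote{Some upper limit on $\epsilon$ is implicit in the
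original, since the expressions \eqref{eq:W} and \eqref{eq:B} tend to zero as
$\epsilon\to\infty$.} Logarithms are natural unless a base is shown.

\begin{assumption}
One action, $\reset$, leads from every state to $s_0$ with certainty.
\end{assumption}

The next two definitions, due to \citet{LimAuer2012}, concern a single
kernel~$P$.

\begin{definition}[Navigation time]
For a possibly non-stationary policy $\pi$ started at $s_0$, the expected
hitting time of the state $s$ is denoted by $\tau_P(s\mid\pi)$.
\end{definition}

\begin{definition}[$\sSa_L$]
Given a partial order $\prec$ on $\sS$, form $\sS_L^\prec$ by starting from
$\{s_0\}$ and adding a state $s$ whenever $\tau_P(s\mid\pi)\le L$ for some $\pi$
that plays $\reset$ outside $\{s'\in\sS_L^\prec: s'\prec s\}$. The union of
these sets over all partial orders is $\sSa_L(P)$.
\end{definition}

The \emph{change times} $1=t_1<\dots<t_F=T$ are the time $1$ and the times $t>1$
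with $P_t\ne P_{t-1}$. \emph{Segment} $f$ consists of the steps
$t_f\le t<t_{f+1}$, where $t_{F+1}=\infty$. Its kernel is $P^{(f)}$, and
$S_f=|\sSa_{(1+\epsilon)L}(P^{(f)})|$.

\begin{definition}[Exploration steps]
A \emph{hypothesis} is a set $\sK$ of states together with policies
$(\pi_s)_{s\in\sK}$. It is \emph{valid} for $P$ if $\sK\supseteq\sSa_L(P)$ and
$\tau_P(s\mid\pi_s)\le(1+\epsilon)L$ for all $s\in\sK$. At each step the learner
holds one hypothesis, determined by its past observations and its own
randomness. Step $t$ is an \emph{exploration step} if that hypothesis is not
valid for $P_t$.
\end{definition}

\paragraph{The subroutine.}
An algorithm is a \emph{subroutine with bound $W$} if, when started at $s_0$ in
a stationary CMP $P$ with confidence parameter $\eta\in(0,1)$, with probability
at least $1-\eta$ it halts within $W(P,\eta)$ steps and returns a hypothesis
valid for $P$. We require $W(P,\eta)$ to be at least $1$ and non-increasing in
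$\eta$. Nothing is assumed about its behaviour when the CMP changes. The only
result we import is the stationary guarantee on which the original theorem also
rests, with the constants given by \citet{Gajane2019}.

\begin{theorem}[{\citealp[Theorem~8]{LimAuer2012}}]
\label{thm:stationary}
\ucbexp\ is a subroutine with bound
\begin{equation}\label{eq:W}
W(P,\eta)=\frac{C_1SAL^3}{\epsilon^3}
\left(\log\frac{C_2SAL}{\epsilon\eta}\right)^3,
\end{equation}
where $S=|\sSa_{(1+\epsilon)L}(P)|$, $C_1=216\cdot15^2+61=48661$ and $C_2=225$.
\end{theorem}

Later work qualifies this guarantee: \citet{Tarbouriech2020} report an issue in
its analysis for infinite $\sS$, and \citet{Chen2023} list it with an extra
branching factor. We take it exactly as \citet{Gajane2019} do in order to recover
their formula. Our general bound, Theorem~\ref{thm:main}(a), holds for every $W$
and does not rely on it.

To state their formula, put
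\[
c_f=\frac{C_1S_fAL^3}{\epsilon^3},\qquad
\ell_f=\log\frac{4\pi^2C_2F^2S_fAL}{3\epsilon\delta},\qquad
V=\sum_{f=1}^F c_f\ell_f^3 .
\]
The bound in \citet[Theorem~2]{Gajane2019} is then
\begin{equation}\label{eq:B}
B=V^2+2F\max_{1\le f\le F}c_f\ell_f^6 .
\end{equation}

\section{A restarting meta-algorithm for non-stationary CMPs}
\label{sec:alg}

Let $b(j)$ be the largest power of two that divides $j$, so that $b$ is the
ruler sequence $1,2,1,4,1,2,1,8,\dots$ Let $\delta_t=\delta/(2t^2)$ for real
$t\ge1$. The meta-algorithm \alg\ is shown in Figure~\ref{fig:alg}.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.92\textwidth}
\textbf{Input:} $s_0$, $\sA$, $L$, $\epsilon$, $\delta$ and a subroutine.

\smallskip
Start with the empty hypothesis and $j=1$. Repeat forever:
\begin{enumerate}[itemsep=2pt,topsep=4pt]
\item Let $u$ be the current time step. Play $\reset$, and then execute a fresh
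copy of the subroutine, with confidence parameter $\delta_u$, for at most
$b(j)-1$ steps.
\item If the copy has halted, replace the hypothesis by its output and set
$j\gets1$. Otherwise discard the copy and set $j\gets j+1$.
\end{enumerate}
\end{minipage}}
\caption{The meta-algorithm \alg.}
\label{fig:alg}
\end{figure}

One pass through the loop is a \emph{run}, with \emph{index} $j$ and
\emph{budget} $b(j)$. It takes at least one and at most $b(j)$ steps. The runs
are grouped into \emph{rounds}, and a round ends when a run halts. Thus the runs
of a round have indices $1,2,3,\dots$, and throughout any round but the first
the hypothesis is the output that ended the previous round.

\begin{theorem}
\label{thm:main}
Run \alg\ with a subroutine with bound $W$, and for real $t\ge1$ let
\[
\Sigma(t)=\sum_{f=1}^F W(P^{(f)},\delta_t),\qquad
G(t)=6\,\Sigma(t)\log_2\bigl(12\,\Sigma(t)\bigr).
\]
With probability at least $1-\delta$, the total number $X$ of exploration steps
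satisfies the following.
\begin{enumerate}[(a)]
\item $X\le G(t)$ for every $t$ such that $t\ge T+G(t)$.
\item If $W$ is the bound \eqref{eq:W} of \ucbexp, then
\[
X\le\max\bigl\{V^2,\,(\log T)^7\bigr\}
\qquad\text{and}\qquad
X=O\bigl(V\log^4(VT)\bigr).
\]
In particular $X\le B$ whenever $\log T\le B^{1/7}$, which includes every
$T\le10^{55}$.
\end{enumerate}
\end{theorem}

\paragraph{Reasons for the design.}
\begin{itemize}
\item A copy that meets a change may return a wrong answer. The next copy to
halt overwrites it, so no test is needed.
\item Such a copy may also never halt, so runs need budgets. If the budget were
doubled after each failure, every change could double it once more. The ruler
sequence offers a sufficient budget at regular intervals, while its average
grows only logarithmically.
\item Setting $j$ back to $1$ keeps the budgets from growing without need during
a long stationary period.
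\end{itemize}

\section{Analysis and Proof of Theorem~\ref{thm:main}}
\label{sec:analysis}

We first show that, with high probability, all runs that avoid the changes
behave well. The rest is deterministic. The exploration steps fall into at most
three rounds per segment, and we bound the length of those rounds by counting
their runs.

\subsection{Bounding the probability of failure}

\begin{lemma}
\label{lem:good}
With probability at least $1-\delta$ the following event $\sE$ occurs. For all
$u$ and $f$, if a run starts at time $u$ and lies entirely in segment $f$, then
\begin{enumerate}[(i)]
\item if it halts, its output is valid for $P^{(f)}$;
\item if its budget exceeds $W(P^{(f)},\delta_u)$, it halts.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a time $u$ in segment $f$, and condition on a history in which a run starts
at $u$. Couple its copy of the subroutine with an uninterrupted execution in the
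stationary CMP $P^{(f)}$, so that the two agree until the run or the segment
ends. If the run lies in the segment and violates (i) or (ii), then the
uninterrupted execution returns an invalid hypothesis or takes more than
$W(P^{(f)},\delta_u)$ steps. This has probability at most $\delta_u$, and
$\sum_{u\ge1}\delta_u<\delta$.
\end{proof}

\subsection{Bounding the number of rounds with exploration steps}

Call a round \emph{marked} if it or its predecessor contains a change time. The
steps of a marked round are also called marked.

\begin{lemma}
\label{lem:marked}
Each segment meets at most three marked rounds. On $\sE$, every exploration step
is marked.
\end{lemma}

\begin{proof}
Among the rounds that meet a given segment, only the first and the last (if
there is a last) can contain a change time. So only the first, the second and
the last can be marked.

The first round contains $t_1$, so an unmarked round has a predecessor. Neither
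of the two contains a change time, so they lie in a single segment. By (i), the
output that ended the predecessor is valid throughout the unmarked round.
\end{proof}

\subsection{Bounding the length of these rounds}

\begin{lemma}
\label{lem:count}
On $\sE$, for every $t\ge1$, at most $G(t)$ steps in $[1,t]$ are marked.
\end{lemma}

\begin{proof}
Consider only the runs that start by time $t$. Let $w_f$ be the least power of
two exceeding $W(P^{(f)},\delta_t)$, so that $\sum_f w_f\le2\Sigma(t)$.

At most $w_f$ runs of any one round start in segment $f$. If there were more,
the first $w_f$ of them would lie entirely in the segment, and none of these
would halt. But their indices are consecutive, so one index is divisible by
$w_f$. That run starts at some time $u\le t$ and has budget at least
$w_f>W(P^{(f)},\delta_u)$, which contradicts (ii).

By Lemma~\ref{lem:marked}, the marked rounds therefore contain
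$N\le3\sum_f w_f\le6\Sigma(t)$ of these runs. The first $k$ runs of a round take
at most
\[
\sum_{j=1}^k b(j)\;\le\sum_{0\le i\le\log_2k}2^i\left\lfloor\frac{k}{2^i}\right\rfloor
\;\le\;k\log_2(2k)
\]
steps. Summing over the marked rounds gives at most $N\log_2(2N)\le G(t)$ steps.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Assume $\sE$.

(a) The marked steps from time $T$ onwards belong to the round containing $T$
and to its successor, and they form an interval that begins at $T$. If
$t\ge T+G(t)$, then $[T,t]$ contains more than $G(t)$ steps, so by
Lemma~\ref{lem:count} one of them is unmarked. Hence all marked steps lie in
$[1,t]$, and Lemmas~\ref{lem:marked} and~\ref{lem:count} give $X\le G(t)$.

(b) This is a substitution into (a). Write $\max\{V^2,(\log T)^7\}=x^7$ and take
$t=T+x^7$. Since $\ell_f\ge\log(300\pi^2)>7.9$, we have
$V>48661\cdot7.9^3>2^{49/2}$, and so $x\ge128$. Thus
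$t\le e^x+x^7\le e^{x+1}$. By \eqref{eq:W},
\begin{equation}\label{eq:Sigma}
\Sigma(t)\le\sum_{f=1}^F c_f(\ell_f+2\log t)^3
\le V\bigl(1+\tfrac27\log t\bigr)^3
\le x^{7/2}(x/3)^3 .
\end{equation}
It follows that $G(t)\le\frac{13}{9}x^{13/2}\log_2x\le x^7$. The last inequality
holds at $x=128$, where it reads $91/9\le\sqrt{128}$, and
$(\log_2x)/\sqrt x$ decreases from there on. So $t\ge T+G(t)$, and (a) gives
$X\le G(t)\le x^7$.

Since $\log t=O(\log(VT))$, the middle bound in \eqref{eq:Sigma} also gives
$G(t)=O(V\log^4(VT))$. The final assertion follows from $B\ge V^2\ge128^7$ and
$e^{128}>10^{55}$.
\end{proof}

\section{Why the original statement must be corrected}
\label{sec:lower}

This section is not needed for Theorem~\ref{thm:main}. It shows that both
departures from the original statement are forced, using a single example.

Let $\sS=\{s_0,s_1\}$, $\sA=\{a_1,a_2,\reset\}$, $L=4/3$ and $\epsilon=1/10$.
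Every action leads from $s_1$ to $s_0$. Under the kernel $P$, the actions $a_1$
and $a_2$ lead from $s_0$ to $s_1$ with probabilities $3/4$ and $1/4$
respectively. Under $Q$ these two probabilities are exchanged. For $T\ge2$, the
environment $\mathcal M_T$ uses $P$ before time $T$ and $Q$ from then on. For
both kernels $\sSa_L=\sS$. Hence $F=S_1=S_2=2$, and $B$ depends on $\delta$
alone.

\emph{No hypothesis is valid for both $P$ and $Q$.} Indeed, the probabilities
under $P$ and $Q$ that a given policy reaches $s_1$ in its first step add up to
at most $1$. Under one of the kernels its navigation time is therefore at least
$3/2>(1+\epsilon)L$.

\begin{proposition}
\label{prop:lower}
For every learner and all integers $m\ge0$ and $n\ge1$, there is a $T$ with
$2\le T\le(2m+1)n+1$ such that the probability of at most $m$ exploration steps
in $\mathcal M_T$ is at most $3^{2m+1}/n$.
\end{proposition}

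\begin{proof}
Let $d=2m+1$ and $I_k=\{kd+1,\dots,kd+d\}$ for $1\le k\le n$. Let $\bP_k$ be the
law of the interaction in $\mathcal M_{kd+1}$, and $\bP_\infty$ its law when $P$
is used forever. Let $E_k$ be the event that the $(m+1)$-th step at which the
hypothesis is invalid for $P$ lies in $I_k$. These events are disjoint.

Suppose that there are at most $m$ exploration steps in $\mathcal M_{kd+1}$.
Then the hypothesis is invalid for $P$ at most $m$ times before $I_k$. Within
$I_k$ it is valid for $Q$, and hence invalid for $P$, at least $m+1$ times. So
$E_k$ occurs.

The event $E_k$ is determined by the history up to the end of $I_k$. Under
$\bP_k$ only $d$ transitions of this history use $Q$, and $Q\le3P$ entrywise.
Hence $\bP_k(E_k)\le3^d\,\bP_\infty(E_k)$. By disjointness,
$\bP_\infty(E_k)\le1/n$ for some $k$.
\end{proof}

Taking $m=\lfloor B\rfloor$ and $n>3^{2m+1}/(1-\delta)$ shows that no learner,
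\mnm\ included, meets the bound $B$ with probability $1-\delta$ for all $T$.
Taking $n=3^{2m+2}$ shows that a change within the first $e^{O(m)}$ steps can
force more than $m$ exploration steps with probability at least $2/3$. So a
worst-case bound must grow at least logarithmically in $T$. In the original
analysis the dependence on time is lost in the proof of Lemma~4, which bounds
the probability of a false alarm in one window, although the test is repeated on
unboundedly many windows.

Adding a term in $\log T$ does not rescue \mnm\ itself.

\begin{proposition}
\label{prop:mnm}
Let $\delta$ be sufficiently small and $m=\lfloor1/\delta\rfloor$. With
probability at least $4/5$, \mnm\ has at least $m$ exploration steps in
$\mathcal M_{m+1}$.
\end{proposition}

In this environment $B+(\log T)^7=O(\log^7(1/\delta))$, which is far smaller
than $m$. The proof is in Appendix~\ref{app:mnm}. The idea is that \mnm\
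rebuilds its hypothesis only when the subroutine becomes too slow, and the
subroutine has the same time bound in $Q$ as in $P$.

\section{Concluding remarks}

Restarting a stationary subroutine on a fixed schedule attains the bound of
\citet{Gajane2019}, up to a term in the time of the last change, and some such
term is unavoidable. The proof of Theorem~\ref{thm:main}(a) uses nothing about
navigation except the ability to reset. It therefore applies to other
identification problems with a fixed-confidence algorithm, as long as a step is
charged only for holding a wrong answer.

With the other parameters fixed, Theorem~\ref{thm:main}(a) and \eqref{eq:W} give
$O(\log^3T\,\log\log T)$ exploration steps, while Proposition~\ref{prop:lower}
gives $\Omega(\log T)$. We have not tried to close this gap.

\appendix
\renewcommand{\thesection}{\Roman{section}}

\section{Proof of Proposition~\ref{prop:mnm}}
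\label{app:mnm}

We recall what is needed from Figure~1 of \citet{Gajane2019}. In its $r$-th
round, \mnm\ builds a hypothesis with state set $\sK_r$ and then enters a
checking phase with parameters
\[
\delta'_r=\frac{3\delta}{4\pi^2r^2},\qquad
n_r=\left(\log\frac{|\sK_r|AL}{\epsilon\delta'_r}\right)^3,\qquad
\alpha_r=\sqrt{\frac{\log(1/\delta'_r)}{2n_r}} .
\]
This phase runs fresh copies of \ucbexp\ with confidence parameter $\delta'_r$,
one after another, with policy evaluations in between. A copy is cut off after
$W_r$ steps, where $W_r$ is \eqref{eq:W} with $S=|\sK_r|$ and $\eta=\delta'_r$.
There are three tests.
\begin{itemize}
\item The phase ends only if more than $n_r(\alpha_r+\delta'_r)$ of the last
$n_r$ copies were cut off.
\item A state and its policy are deleted if the policy fails too many
evaluations.
\item A state $s$ and a policy for it are added only if
$\delta'_r-(1-v_s/n_r)>\alpha_r$, where $v_s\le n_r$ counts the recent outputs
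that contain $s$.
\end{itemize}
As in the original analysis, the hypothesis held by \mnm\ is the one most
recently built, as edited by these tests.

\begin{proof}
We have $|\sK_r|\in\{1,2\}$ and $\delta'_r\le\delta$. As $\delta\to0$,
uniformly in $r$,
\[
n_r\sim\log^3(1/\delta'_r)\qquad\text{and}\qquad
\alpha_r\sim\frac{1}{\sqrt2\,\log(1/\delta'_r)} .
\]
So for small $\delta$ we have $\alpha_r>\delta'_r$ and $n_r\alpha_r>1$ for every
$r$. A checking phase then never adds anything, and it cannot end until at least
two copies have been cut off.

If the hypothesis is never valid for $P$ during $[1,m]$, there are already $m$
exploration steps. Otherwise, condition on the history up to the first step at
which it is valid for $P$. A valid hypothesis contains both states and so cannot
result from a deletion. This step therefore begins a checking phase with
$|\sK_r|=2$, in which $W_r=W(P,\delta'_r)=W(Q,\delta'_r)$.

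At most $2m$ copies of this phase start by time $2m$, and at most one of them
meets both segments. By Theorem~\ref{thm:stationary} and the coupling used for
Lemma~\ref{lem:good}, the probability that any of the others is cut off is at
most $2m\delta'_r\le3/(2\pi^2)<1/5$. If none is, the phase is still running at
time $2m$. At each step of $[m+1,2m]$ the hypothesis then either is the one
valid for $P$ or lacks a state. In both cases it is invalid for $Q$, which gives
$m$ exploration steps.
\end{proof}

\end{document}
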